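# A discrete limit law for Vuong's statistic in mixture order selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model selection confidence set (MSCS) for the order of a Gaussian mixture screens candidate orders by comparing Vuong's statistic with a normal quantile. Since the likelihood is unbounded, the fits require a lower bound on the component standard deviations. We ask what the statistic converges to when this bound vanishes like $n^{-a}$. Between two orders that both contain the true mixture, it diverges if $a\le1$ and is bounded in probability if $a>1$. In the second case its square, for consecutive orders, converges in law to an integer: the number of observations carried by the last component. We obtain this law in closed form and show that it does not depend on the true mixture. The limit law of the likelihood ratio and the exact asymptotic coverage of the MSCS follow.

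**Keywords:** Finite mixture models, order selection, Vuong test, unbounded likelihood, self-normalization, Poisson limit.

## 1 Introduction

The likelihood of a Gaussian mixture with unequal variances is unbounded (Kiefer and Wolfowitz, 1956), and a few nearby observations can produce a spurious local maximum (Day, 1969). A common remedy is a small floor on the variances. The floor hardly matters for estimation: Tanaka and Takemura (2006) proved consistency even when it decreases like $\exp(-n^d)$, $0<d<1$. It does matter when orders are compared. Feng and McCulloch (1994) found by simulation that the null distribution of the likelihood ratio changes with the floor.

Asymptotic theory for order selection has largely avoided this dependence. Consistency of BIC and its variants is known for compact parameter spaces (Keribin, 2000; Nguyen and Nguyen, 2025) and for location mixtures on slowly growing ones (Gassiat and van Handel, 2013). With known variance and unbounded means, the likelihood ratio for homogeneity grows like $\log\log n$ and has an extreme value limit (Liu and Shao, 2004; Azaïs et al., 2006). The studentized ratio of Vuong (1989) is asymptotically normal when two different densities are equally close to the truth. Shi (2015) treated the degenerate case for regular models. We know of no limit law for this statistic when component variances may vanish.

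Casa and Ferrari (2025) use Vuong's statistic to build a confidence set for the order, and regard their compactness assumption as a technical device. This suggests a question. A collapsing component inflates both the numerator and the denominator of the statistic. Does studentization then neutralize the unbounded likelihood, and if so, what replaces the normal law?

We answer this for floors $n^{-a}$. Every surplus component gains about $a\log n$. When $a>1$, the gain is shared equally among a few observations, and the statistic retains only their number. That number remains random, because single observations, close pairs and close triples, found at different depths in the tails, have gains that differ only by $O_p(1)$. The behaviour of self-normalized sums dominated by a few terms goes back to Logan et al. (1973). Here the dominant terms are created by the maximization, and the main task is to identify them.

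## 2 Screening with a variance floor

Let $X_1,\dots,X_n$ have density $h$ on $\mathbb R$, and let $\phi_{\mu,\sigma}$ be the $N(\mu,\sigma^2)$ density. For $k\le k_{\max}$, let $\hat f_k$ be any global maximizer of $\ell(f)=\sum_i\log f(X_i)$ over Gaussian mixtures with at most $k$ components and all standard deviations at least $s_n$. Means and weights are unrestricted. With $d_i=\log\hat f_k(X_i)-\log\hat f_{k'}(X_i)$ and a complexity correction $\delta_n$, put

$$
\Lambda(k,k')=\sum_i d_i,\qquad V(k,k')=\frac{\Lambda(k,k')-\delta_n(k,k')}{\{\sum_i(d_i-\bar d)^2\}^{1/2}} .
$$

Given a reference order $\hat k$, the MSCS is $\hat\Gamma=\{k:V(\hat k,k)\le z_\alpha\}\cup\{\hat k\}$, where $z_\alpha$ is the upper $\alpha$-quantile of $N(0,1)$.

The limit law involves the following constants. Let $F_\nu$ be the $\chi^2_\nu$ distribution function. Set $K_1=1$ and $K_j=F_{j-1}(j)+2jF'_{j-1}(j)$ for $j\ge2$. For the integers $j\ge1$ with $\gamma_j:=j-(j-1)a>0$, define

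$$
c_j=\frac{j^je^{-j}}{j!}\,\frac{K_j}{\sqrt{\gamma_j}} .\tag{1}
$$

For $a>1$ these are the integers $j<a/(a-1)$. We call $a>1$ *critical* if $a/(a-1)$ is an integer, that is, if $a\in\{2,3/2,4/3,\dots\}$. For noncritical $a>1$, let $J$ have the law

$$
\mathbb P(J=j)=p_j=c_j/c_*,\qquad c_*=\sum_{j<a/(a-1)}c_j .\tag{2}
$$

For critical $a$, let $J=a/(a-1)$ with probability one.

## 3 Asymptotic law of the statistic and coverage of the MSCS

**Theorem 1.** *Assume: (A1) the $X_i$ are i.i.d. from a Gaussian mixture $h$ with exactly $k_0<k_{\max}$ components, whose largest standard deviation is $\tau$; (A2) $s_n=n^{-a+o(1)}$ with $0<a<\infty$, and $n^as_n$ has a finite positive limit if $a$ is critical; (A3) $\delta_n=o_p(\log n)$. Let $M=k_{\max}-k_0$ be fixed and $0\le m'<m\le M$.*

*(i) In probability, $\Lambda(k_0+m,k_0+m')/\log n\to(m-m')a$, and $V(k,k')\to\infty$ whenever $k'<k_0\le k$.*

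*(ii) If $a\le1$, then $V(k_0+m,k_0+m')\to\infty$ in probability.*

*(iii) If $a>1$, then jointly in $m$ and $m'$,*

$$
V(k_0+m,k_0+m')\ \xrightarrow{d}\ \frac{m-m'}{(J_{m'+1}^{-1}+\dots+J_m^{-1})^{1/2}},\tag{3}
$$

*where $J_1,J_2,\dots$ are independent copies of $J$. In particular, $V(k+1,k)^2\xrightarrow{d}J$ for $k\ge k_0$. If $a$ is not critical, then jointly with (3) and in $l=1,\dots,M$,*

$$
\Lambda(k_0+l,k_0+l-1)-\log\frac{\tau}{s_n\sqrt{\pi\log n}}\ \xrightarrow{d}\ \log\frac{c_*}{S_l},\tag{4}
$$

*where $S_1<S_2<\cdots$ are the points of a unit-rate Poisson process on $(0,\infty)$, independent of the $J_l$.*

The proof uses four lemmas. The first three show that each fit is a small perturbation of $h$ plus $k-k_0$ narrow components. The fourth finds the groups of observations on which narrow components gain most.

Write $L=\log n$ and $s=s_n$, and let "whp" mean with probability tending to one. The constants $c,C>0$ may change between occurrences. We work on the event

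$$
\max_i|X_i|\le C\sqrt L,\qquad \min_i h(X_i)\ge n^{-2},\tag{5}
$$

which holds whp. We also use $|(\log h)'(x)|\le C(1+|x|)$ and $-(\log h)'(x)\sim x/\tau^2$ as $|x|\to\infty$.

For integrable $u\ge-h$, define

$$
Q(u)=\sum_i\log\{1+u(X_i)/h(X_i)\}-n\int u .
$$

If $g\ge0$ has mass $b$, then $\ell(g/b)-\ell(h)\ge Q(g-h)$, with equality for $b=1$. Hence $\hat f_k$ maximizes $Q(g-h)$ over all nonnegative combinations $g$ of $k$ Gaussians respecting the floor. Moreover,

$$
Q(A+B)\le Q(A)+Q(B)\qquad\text{for }A,B\ge0 .\tag{6}
$$

A *component* is a function $w\phi_{\mu,\sigma}$ with $w>0$.

**Lemma 1.** *For each $\epsilon>0$, whp all components $A=w\phi_{\mu,\sigma}$ with $w\le1$ and $\sigma\ge s$ satisfy*

$$
Q(A)\le\log_+(1/\sigma)+\epsilon L,\qquad\text{and}\qquad Q(A)>1\ \Rightarrow\ w\le n^\epsilon\big(\sqrt{\sigma/n}+1/n\big).
$$

*Proof.* If $\sigma>n^3$ or $|\mu|>L(1+\sigma)$, then (5) gives $A/h\le1/n$ at every observation, so $Q(A)\le1$. If $w<1/n$, then $Q(A)\le Q(\phi_{\mu,\sigma}/n)+1$. Cover the remaining parameters by cells

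$$
\{(w_0e^{\xi_1},\ \mu_0+\sigma_0\xi_2,\ \sigma_0e^{\xi_3}):\xi\in[0,1]^3\}.
$$

We need $O(L)$ values of $\sigma_0$, and $O\{L^2(1+1/\sigma_0)\}$ cells for each.

Let $y=A(X)/h(X)$ and $D=n\mathbb E\{y^2/(1+y)\}$. For fixed $0<t<1$,

$$
\mathbb Ee^{tQ(A)}\le\exp\big[-n\mathbb E\{1+ty-(1+y)^t\}\big]\le e^{-cD}.\tag{7}
$$

With $z=(x-\mu)/\sigma$, each derivative of $Q(A)$ in $\xi$ has the form

$$
\sum_i\frac{y_i}{1+y_i}\,p(z_i)-n\int Ap,\qquad |p(z)|\le1+z^2 .
$$

Its mean is $-n\mathbb E\{py^2/(1+y)\}$. Splitting at $|z|=2\sqrt L$ gives $n\mathbb E\{|p|^ry^2/(1+y)\}\le C_r(L^rD+1)$ for $r\ge1$. Rosenthal's inequality therefore yields $\|\nabla_\xi Q\|_r\le C_rL(1+D)$ for every $r\ge2$.

Apply the embedding $W^{1,4}([0,1]^3)\subset L^\infty$ to $e^{tQ/4}$. Then use Hölder's inequality and (7) with a slightly larger $t$. This gives

$$
\mathbb E\sup_{\rm cell}e^{tQ}\le C\int_{[0,1]^3}\mathbb E\{e^{tQ}(1+|\nabla_\xi Q|^4)\}\,d\xi\le CL^4\exp\big(-c\inf_{\rm cell}D\big).\tag{8}
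$$

By Markov's inequality, the probability that $Q>\log_+(1/\sigma_0)+\epsilon L/2$ somewhere in some cell is at most $CL^7s^{-(1-t)}n^{-t\epsilon/2}$. This tends to zero for $t$ close to one, which proves the first claim.

Cauchy–Schwarz on $[\mu-\sigma,\mu+\sigma]$ gives $D\ge cnw^2/(\sigma+w)$. If a cell contains a point violating the weight bound, then $D\ge cn^\epsilon$ throughout that cell. By (8), whp $Q\le0$ on all such cells. ∎

The next lemma is deterministic. Write $h=\sum_{r\le k_0}\pi_r\phi_r$, where $\phi_r$ has mean $\mu_r^0$ and variance $\tau_r^2$. Factor $\phi_r=\psi_r*\varphi_r$, where $\psi_r$ and $\varphi_r$ are the $N(\mu^0_r,\tau_r^2/2)$ and $N(0,\tau_r^2/2)$ densities.

Given Gaussian mixtures $g_n$ of bounded order, pass to a subsequence on which the order is constant and all component parameters converge, possibly to degenerate values. Call a component *near* if its mean and variance tend to those of some $\phi_r$, and *far* otherwise. Let $u_n$ be the sum of the near components minus $h$.

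**Lemma 2.** *Along a further subsequence there are bounded numbers $\rho_n\ge0$ such that, for large $n$:*

*(a) $u_n=\sum_rU_r*\varphi_r$, where $|U_r|\le C_\eta\rho_n\psi_r^{1-\eta}$ for each fixed $\eta\in(0,1)$. Consequently $|u_n|\le C_\eta\rho_nh^{1-\eta}$.*

*(b) $|g_n/h-1|\ge c\rho_n$ on a fixed interval $I$ of positive length.*

*(c) If some $\phi_r$ has no near component, then $\rho_n\ge\pi_r$.*

*Proof.* Reduce the variance of each component near $\phi_r$ by $\tau_r^2/2$, sum the results and subtract $\pi_r\psi_r$. This defines $U_r$. Then $H_r=U_r/\psi_r$ is a linear combination, with bounded coefficients, of functions $e^{q_1},\dots,e^{q_N}$, where the $q_i$ are polynomials of degree at most two that tend to zero. Set

$$
\rho_n=\max_r\sup_{z\in\mathbb C,\,|z|\le1}|H_r(z)| .
$$

This gives (c). We may assume $\rho_n>0$, since otherwise $u_n=0$ and the claims are trivial.

We use the annihilating operator of Liu and Moitra (2021). Let $\mathcal D_i=\partial-q_i'$. For a polynomial $p$, it maps $pe^{q_i}$ to $p'e^{q_i}$, and it raises the degree of the polynomial multiplying any other $e^{q_l}$ by at most one. Hence

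$$
\mathcal D_N^{2^{N-1}}\cdots\mathcal D_2^2\mathcal D_1H_r=0 .
$$

Applying these factors one at a time produces functions $Y_0=H_r,Y_1,\dots,Y_{2^N-1}=0$ with $Y_{l-1}'=q_{i(l)}'Y_{l-1}+Y_l$. Cauchy's estimates give $|Y_l(0)|\le C\rho_n$. Gronwall's inequality along rays then gives

$$
|H_r(z)|\le C\rho_n\exp\{2|z|+o(1)|z|^2\},\qquad z\in\mathbb C,
$$

which proves (a).

By Montel's theorem, the $H_r/\rho_n$ converge locally uniformly along a subsequence. The limits are not all zero, and they are polynomials because $\partial^{2^N-1}$ annihilates them. By dominated convergence and injectivity of Gaussian convolution, $u_n/\rho_n\to\sum_rP_r\phi_r$ uniformly, with polynomials $P_r$ that are not all zero.

Write each far component divided by $\rho_n$ as $e^{q}$. Along a subsequence there are two possibilities. The coefficients of $q$ may converge, and then the limit of $e^q$ is not proportional to any $\phi_r$. Otherwise, normalizing the coefficients shows that $q\to\pm\infty$ locally uniformly off a finite set.

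If some $q$ tends to $+\infty$ on an interval, (b) follows, because far components are positive. If none does, $(g_n-h)/\rho_n$ converges locally uniformly off a finite set to $\sum_rP_r\phi_r+\sum e^{q}$. This limit is not identically zero, since exponentials of polynomials with nonconstant differences are linearly independent over the polynomials. Again (b) follows. ∎

Let $A^{(k)}$ be the sum of the components of $\hat f_k$ with $\sigma\le1/L$, which we call *narrow*. Put $\beta=\min(a,1)/3$. For $A\ge0$ let $R(A)=\sum_iA(X_i)/\{h(X_i)+A(X_i)\}$, which is increasing and subadditive in $A$.

**Lemma 3.** *Whp, $Q(\hat f_k-h)\le-n/L$ for $k<k_0$. For $k=k_0+m$ with $m\ge0$, the following hold whp.*

*(a) $Q(\hat f_k-h)=maL+o_p(L)$. There are exactly $m$ narrow components, each with standard deviation $n^{-a+o_p(1)}$.*

*(b) The vectors $\big(\log(\hat f_k/h)(X_i)\big)_i$ and $\big(\log(1+A^{(k)}/h)(X_i)\big)_i$ are at Euclidean distance $o_p(L)$.*

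*(c) $\Lambda(k,k_0)=Q(A^{(k)})+o(1)$ and $R(A^{(k)})\le2mn^{1/2-\beta}$. Moreover, $Q(A^{(k)})\ge Q(A')-o(1)$, uniformly over sums $A'$ of $m$ components that respect the floor and satisfy $R(A')\le3mn^{1/2-\beta}$.*

*Proof. Two elementary inequalities.* Let $\lambda_t(y)=t^{-1}\log(1+ty)$ for $0<t<1$. For $x\ge-1$ and $y,v\ge0$, we claim that

$$
\log(1+x+y)\le x+\lambda_t(y)+2tx^2-\tfrac1{24}\min\{(x+y)^2,1\}\qquad(t\le\tfrac1{24}),\tag{9}
$$

$$
\log(1+x+y+v)\le x+\lambda_t(y)+\lambda_{t'}(v)+C_{t,t'}\,x^2\qquad(0<t,t'<1).\tag{10}
$$

Both rest on the identity

$$
\lambda_t(w)-\log(1+w)=\int_0^w\frac{(1-t)r}{(1+tr)(1+r)}\,dr .
$$

For (9), put $w=x+y$ and $\kappa=\min(w^2,|w|,1/t)$. The integral is at least $\kappa/12$. By concavity, $\lambda_t(w)\le\lambda_t(y)+x+x_-\min(ty,1)$. Since $y\le|w|+x_-$ and $x_-\le1$, the last term is at most $2tx^2+t\kappa$. This proves (9).

By concavity and subadditivity, the left side of (10) is at most

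$$
x+\log(1+y)+\log(1+v)+|x|\Big(\frac y{1+y}+\frac v{1+v}\Big).
$$

For $w\ge0$ the integral is at least $\frac{1-t}2\{w/(1+w)\}^2$. Completing the squares gives (10).

*Good samples.* If $\epsilon_n\to0$ slowly enough, then whp (5) and all of the following hold:

- Lemma 1 is valid with $\epsilon=\epsilon_n$.
- The empirical distribution function is uniformly within $\epsilon_n$ of the true one, and $\sum_ih(X_i)^{-1/2}\le Cn$.
- At least $M$ observations satisfy $h(X_i)\le n^{-1+\epsilon_n}$.
- For each $r$,

$$
\int\psi_r(\mu)^{3/4}\Big|\sum_i\Big\{\frac{\varphi_r(X_i-\mu)}{h(X_i)}-1\Big\}\Big|\,d\mu\le\sqrt n\,\log L .\tag{11}
$$

For (11), the summands are centred, with variance at most $\sup_x\varphi_r(x-\mu)/h(x)\le C/\psi_r(\mu)$. The left side therefore has mean $O(\sqrt n)$.

It suffices to show that every deterministic sequence of such samples, with sizes tending to infinity, has a subsequence along which the conclusions hold.

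*Counting the components.* Apply Lemma 2 to $\hat f_k$ and write $\hat f_k=h+u+B+A$. Here $A=\sum_lA_l$ collects the narrow components and $B$ the other far ones. Let $x_i,y_i,v_i$ be the values of $u/h$, $B/h$, $A/h$ at $X_i$.

Let $W$ be the set of points within $L^{-1/3}$ of the mean of a narrow component. It contains $o(n)$ observations, and $v_i\le n^{-2}$ for $X_i\notin W$. Lemma 2(a), Cauchy–Schwarz and (11) give

$$
\sum_ix_i^2\le Cn\rho_n^2,\qquad\sum_{X_i\in W}x_i^2\le o(1)\,n\rho_n^2,\qquad\Big|\sum_ix_i-n\int u\Big|\le C\rho_n\sqrt n\log L .
$$

Use (10) on $W$. Off $W$, use (9) with $y_i+v_i$ in place of $y$. By Lemma 2(b), the last term of (9), summed over the observations in $I\setminus W$, is at most $-cn\rho_n^2$. Fix $t$ so small that this absorbs $2t\sum x_i^2$. By (6) and Lemma 1, $t^{-1}Q(tB)\le o(L)$. Hence, for every fixed $t'<1$,

$$
Q(\hat f_k-h)\le\frac1{t'}\sum_lQ(t'A_l)-cn\rho_n^2+o(L),\qquad Q(t'A_l)\le\log\frac1{\sigma_l}+o(L).\tag{12}
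$$

If $k<k_0$, Lemma 2(c) and (12) give the first assertion of the lemma.

Let $k=k_0+m$. Add to $h$ components of weight $1/n$ and standard deviation $s$ at $m$ observations with $h(X_i)\le n^{-1+\epsilon_n}$. This shows that $Q(\hat f_k-h)\ge maL-o(L)$. By (12), $\rho_n^2=O(L/n)$. Every $\phi_r$ therefore has a near component, and at most $m$ components are far.

Letting $t'\uparrow1$ in (12), we see that exactly $m$ components are narrow, that $B=0$ and that $\sigma_l=n^{-a+o(1)}$. This proves (a). For $t'$ close to one, (12) also forces $Q(t'A_l)\to\infty$ for each $l$. By Lemma 1, the weights then satisfy $nw_l\le n^{1/2-\beta}$.

Lemma 2(a) and (5) give $\max_i|x_i|\le n^{-1/2+\beta/2}$. Since also $\sum x_i^2=O(L)$, (b) follows.

*Decoupling.* The likelihood equations for the weights are

$$
\sum_iA_l(X_i)/\hat f_k(X_i)=nw_l .\tag{13}
$$

They give the bound on $R(A^{(k)})$. For $|x|\le1/4$ and $v\ge0$,

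$$
|\log(1+x+v)-\log(1+x)-\log(1+v)|\le C|x|\,\frac v{1+v}.
$$

Put $u^{(k)}=\hat f_k-h-A^{(k)}$. For $u=u^{(k)}$ or $u=u^{(k_0)}$, and any $A'$ as in (c), it follows that

$$
Q(u+A')=Q(u)+Q(A')+O(n^{-\beta/2}).
$$

Comparing $\hat f_k$ with $h+u^{(k)}+A'$ proves the last claim of (c). Comparing it with $\hat f_{k_0}+A^{(k)}$ gives $Q(u^{(k)})\ge Q(u^{(k_0)})-o(1)$. Conversely, $Q(u^{(k)})\le Q(u^{(k_0)})$, because $h+u^{(k)}$ has $k_0$ components. Hence $\Lambda(k,k_0)=Q(A^{(k)})+o(1)$. ∎

If $a>1$, let $j_*=\lfloor a/(a-1)\rfloor$. If $a\le1$, let $j_*$ be any fixed positive integer. Fix $0<\eta<a/j_*$ and put $r_n=n^{-a+\eta}$. A *group* is a nonempty set $G$ of at most $j_*$ observations with diameter at most $r_n$. It is *isolated* if no other observation lies within $Lr_n$ of it. Its *gain* is

$$
T(G)=\max_{w,\ \mu,\ \sigma\ge s}\Big\{\sum_{i\in G}\log\frac{w\phi_{\mu,\sigma}(X_i)}{h(X_i)}-nw\Big\}.\tag{14}
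$$

If $G$ has size $j$, mean $\bar x$ and standard deviation $\hat\sigma$, the maximizer is $A_G=(j/n)\phi_{\bar x,\sigma_G}$, with $\sigma_G=\max(\hat\sigma,s)$. Put $b_n=\log(1/s)$ if $a$ is critical, and $b_n=\log\{\tau/(s\sqrt{\pi L})\}$ otherwise.

**Lemma 4.** *For each fixed $t\in\mathbb R$, whp all groups with $T(G)>b_n+t$ are isolated. The points $(T(G)-b_n,|G|)$ converge in law to a Poisson process on $(-\infty,\infty]\times\{1,\dots,j_*\}$. Unless $a$ is critical, its intensity at size $j$ is $c_je^{-t}dt$. If $a$ is critical, the intensity is carried by size $j_*$, has no atoms, is finite on upper half-lines and has infinite total mass.*

*Proof.* Let $\nu_j(t)$ be the expected number of groups of size $j$ with gain above $b_n+t$. Groups outside $[-L,L]$ contribute less than any power of $1/n$ to all the expectations below, so we ignore them.

Write the points of a group as $\bar x+sz_i$, with $z$ in the hyperplane $Z=\{\sum z_i=0\}$. The volume element is $\sqrt j\,s^{j-1}d\bar x\,dz$, and $\prod_i h(\bar x+sz_i)=\{1+o(1)\}h(\bar x)^j$ uniformly. Define

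$$
\mathcal L_j(z)=\max_{\sigma\ge1}\,(2\pi\sigma^2)^{-j/2}e^{-|z|^2/(2\sigma^2)},\qquad\Psi_j(y)=\int h^j\,\mathbf 1\{h^j<y\}.
$$

Up to a factor $1+o(1)$, the condition $T(G)>b_n+t$ reads

$$
h(\bar x)^j<y_n(z):=j^je^{-j}(ns)^{-j}\mathcal L_j(z)\,e^{-b_n-t}.
$$

Thus $\nu_j(t)$ lies between two expressions of the form

$$
\{1+o(1)\}\,\frac{n^js^{j-1}\sqrt j}{j!}\int_{\operatorname{diam}z\le r_n/s}\Psi_j\big(\{1+o(1)\}y_n(z)\big)\,dz+o(1),\tag{15}
$$

where $r_n/s\to\infty$. The tail behaviour of $(\log h)'$ gives

$$
\Psi_j(y)\sim\frac{\sqrt2\,\tau y}{\sqrt{j\log(1/y)}}\qquad(y\to0).
$$

We also need the integral of the maximized likelihood, of the kind introduced by Shtarkov (1987). For $j\ge2$, splitting at $|z|^2=j$ and using polar coordinates gives

$$
\int_Z\mathcal L_j=\frac{F_{j-1}(j)}{\sqrt{2\pi}}+\frac{2\pi^{(j-1)/2}}{\Gamma\{(j-1)/2\}}\Big(\frac j{2\pi e}\Big)^{j/2}\int_{\sqrt j}^\infty\frac{dr}{r^2}=\frac{K_j}{\sqrt{2\pi}} .
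$$

The final value is also correct for $j=1$, when $Z$ is a point.

Suppose $\gamma_j>0$. Then $\log\{1/y_n(z)\}\sim\gamma_jL$ for fixed $z$, and it is at least $\gamma_jL/2$ for all $z$ when $n$ is large. Dominated convergence in (15) gives

$$
\nu_j(t)=\{1+o(1)\}\,c_je^{-t}\,\frac{\tau e^{-b_n}}{s\sqrt{\pi L}}+o(1).
$$

This tends to $c_je^{-t}$ in the noncritical case and to zero in the critical case.

Suppose $\gamma_j=0$, so that $a$ is critical and $j=j_*$. Then $n^js^{j-1}\to\zeta\in(0,\infty)$. The function $\Psi_j$ is continuous and $\Psi_j(y)\le Cy$, so (15) tends to

$$
\frac{\zeta\sqrt j}{j!}\int_Z\Psi_j\big(\zeta^{-1}j^je^{-j-t}\mathcal L_j(z)\big)\,dz .
$$

This is finite and continuous in $t$. It vanishes as $t\to\infty$ and diverges as $t\to-\infty$.

Next, $T(G)>b_n+t$ implies $nh(\bar x)\le n^{a-a/j+o(1)}$. Given such a group, the expected number of further observations within $2Lr_n$ of it is therefore at most $n^{\eta-a/j_*+o(1)}=o(1)$. This proves isolation.

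Finally, consider ordered tuples, of fixed length, of disjoint groups with prescribed sizes and with gains in prescribed intervals above $b_n+t$. By independence, their expected number tends to the product of the limiting intensities. Tuples with a non-isolated member contribute $o(1)$. Indeed, either an outside observation or a whole other group of the tuple then lies within $2Lr_n$ of that member, and summing over it gives the factor $o(1)$ just found. Distinct isolated groups are disjoint. Hence the factorial moments of the process of isolated groups converge to those of the stated Poisson process. ∎

*Proof of Theorem 1. Part (i).* The first claim is Lemma 3(a). For the second, Lemma 3 gives $\Lambda(k,k')\ge n/L$ whp, so it suffices to show that $\max_i|d_i|=O_p(L)$.

Every fit is at most $1/s$. Its heaviest component has posterior probabilities in $[0,1]$ whose sum is at least $n/k_{\max}$. By the likelihood equations, the mean of that component is the corresponding weighted mean, and its standard deviation is the larger of $s$ and the weighted one. Whp, all sufficiently short intervals contain fewer than $n/(2k_{\max})$ observations. With (5), this gives $|\mu|\le C\sqrt L$ and $c\le\sigma\le C\sqrt L$. Hence $|\log\hat f_k(X_i)|\le CL$ for all $i$ and $k$.

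*An exchange argument.* Let $k=k_0+m$ with $m\ge1$, and write $A=A^{(k)}=A_1+\dots+A_m$. Let $W_l$ be the interval of length $r_n$ centred at the mean of $A_l$, and let $N_l$ be the set of observations in it. By Lemma 3(a), whp $A_l/h\le n^{-2}$ at all other observations.

List the groups as $G_1,G_2,\dots$ in decreasing order of gain. By Lemma 4, whp the first $m$ are isolated. Then $R(A_{G_i})\le j_*+1$ for $i\le m$, and each window meets at most one of these groups.

Fix $l$. Some $G\in\{G_1,\dots,G_m\}$ avoids the windows of the other $m-1$ components, so

$$
Q(A-A_l+A_G)\ge Q(A-A_l)+T(G)-o(1).
$$

By Lemma 3(c) and (6), the left side is at most $Q(A-A_l)+Q(A_l)+o(1)$. Thus whp

$$
Q(A_l)\ge T(G_m)-o(1).\tag{16}
$$

With $y_i=A_l(X_i)/h(X_i)$, expanding $\prod_{i\in N_l}(1+y_i)$ also gives

$$
e^{Q(A_l)}=\{1+o(1)\}\sum_{G\subseteq N_l}e^{-nw_l}\prod_{i\in G}y_i .\tag{17}
$$

The term of a group $G$ is at most $e^{T(G)}$, and that of the empty set is at most one.

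*Part (iii).* The expected number of sets of $j_*+1$ observations with diameter at most $r_n$ is $O(n^{j_*+1}r_n^{j_*})$. Since $\gamma_{j_*+1}<0$, this tends to zero for small $\eta$. Hence $|N_l|\le j_*$ whp.

By (16) and (17), some group contained in $N_l$ has gain at least $b_n-O_p(1)$. Whp it is isolated, and so it equals $N_l$. Nonempty proper subsets of $N_l$ are not isolated, so by Lemma 4 their terms in (17) are $o_p(e^{b_n})$. Therefore

$$
T(G_m)-o_p(1)\le Q(A_l)=\sum_{i\in N_l}\log y_i-nw_l+o_p(1)\le T(N_l)+o_p(1).\tag{18}
$$

The limiting process has no ties, so whp $N_l\in\{G_1,\dots,G_m\}$.

By (18), $A_l=w\phi_{\mu,\sigma}$ attains the maximum (14) for $G=N_l$ up to $O_p(1)$. With $j=|G|$, the shortfall is a sum of three nonnegative terms,

$$
\Big(nw-j-j\log\frac{nw}j\Big)+j\Big(\log\frac\sigma{\sigma_G}+\frac{\hat\sigma^2}{2\sigma^2}-\frac{\hat\sigma^2}{2\sigma_G^2}\Big)+\frac{j(\mu-\bar x)^2}{2\sigma^2}.
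$$

Hence $\log(nw)$, $\log(\sigma/\sigma_G)$ and $(\mu-\bar x)/\sigma$ are $O_p(1)$. The numbers $\log y_i$, $i\in N_l$, therefore differ from one another by $O_p(1)$. Their sum is $aL+o_p(L)$, so each equals $aL/j+o_p(L)$.

If two of the $N_l$ coincided, we would have $Q(A)\le(m-1)aL+o_p(L)$, contrary to Lemma 3. So whp the narrow components occupy exactly $G_1,\dots,G_m$. By (6) and (18), $Q(A)\le\sum_{l\le m}T(G_l)+o_p(1)$. Lemma 3(c) with $A'=\sum_{l\le m}A_{G_l}$ gives the reverse inequality. Consequently,

$$
\Lambda(k_0+m,k_0)=\sum_{l\le m}T(G_l)+o_p(1).
$$

The groups do not depend on $m$. For the orders $k_0+m$ and $k_0+m'$, Lemma 3(b) thus shows that $(d_i/L)_i$ is at Euclidean distance $o_p(1)$ from $\sum_{m'<l\le m}(a/|G_l|)\mathbf 1_{G_l}$. Since $n\bar d^2=O_p(L^2/n)$,

$$
\sum_i(d_i-\bar d)^2=a^2L^2\Big\{\sum_{m'<l\le m}|G_l|^{-1}+o_p(1)\Big\}.
$$

In the Poisson limit of Lemma 4, the sizes of the successive highest points are independent copies of $J$. For noncritical $a$, their heights are $\log(c_*/S_l)$, independently of the sizes. This proves (3) and (4).

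*Part (ii).* We first show that, for each $\epsilon>0$, whp $A_l(X_i)/h(X_i)\le n^\epsilon$ for all $i$ and $l$. Put $j_0=\lceil4/\epsilon\rceil$, and take $j_*\ge j_0$ and $\eta<\min(\epsilon/2,a/j_*)$.

Suppose the bound fails at $X_i$. Then $X_i\in W_l$ and $h(X_i)\le w_ln^{-\epsilon}/s$. By (13), $nw_l\le|N_l|+o(1)$. Since $h$ is nearly constant on $W_l$, for large $n$ we obtain

$$
\int_{W_l}h\le|N_l|\,n^{-1-\epsilon/2}.
$$

The expected number of sets of $j$ observations spanning probability at most $jn^{-1-\epsilon/2}$ is at most $ne^jn^{-\epsilon(j-1)/2}$. The sum of these bounds over $j>j_0$ tends to zero. Outside an event of vanishing probability we therefore have $|N_l|\le j_0$, and (16) and (17) give

$$
T(G_m)-b_n\le\max_{|G|\le j_0}T(G)-b_n+j_0 .\tag{19}
$$

The right side has a finite limit law that depends on neither $j_*$ nor $\eta$. The left side tends in law to $\log(\sum_{j\le j_*}c_j/S_m)$. The $K_j$ are bounded away from zero, so Stirling's formula gives $c_j\ge c/j$ and $\sum_jc_j=\infty$. Taking $j_*$ large makes the limiting probability of (19) arbitrarily small, which proves the claim.

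Thus $e_i=\log\{1+A(X_i)/h(X_i)\}$ satisfies $\max_ie_i=o_p(L)$. By (6) and Lemmas 1 and 3,

$$
c\sum_i\frac{e_i^2}{1+e_i}\le2\sum_i\log\cosh(e_i/2)=2Q(A/2)-Q(A)=O_p(L).
$$

Hence $\sum e_i^2=o_p(L^2)$, and Lemma 3(b) gives $\sum d_i^2=o_p(L^2)$. The numerator of $V$ is $(m-m')aL+o_p(L)$, so $V\to\infty$ in probability. ∎

Condition (A3) covers the AIC-type correction, which Casa and Ferrari (2025) combine with a BIC reference in their numerical work. Theorem 1 determines the behaviour of that procedure.

**Corollary 1.** *Assume (A1)–(A3). Let $\alpha<1/2$ be such that $z_\alpha$ is not an atom of the limits (3).*

*(a) If $\hat k$ is chosen by BIC and $a<3/2$, then whp $\hat k=k_0$ and $\hat\Gamma=\{k_0,\dots,k_{\max}\}$.*

*(b) If $\hat k$ is chosen by AIC, or by BIC with $a>3/2$, then whp $\hat k=k_{\max}$. The coverage tends to zero for $a\le1$, while for $a>1$,*

$$
\mathbb P(k_0\in\hat\Gamma)\to\mathbb P\big(J_1^{-1}+\dots+J_M^{-1}\ge M^2/z_\alpha^2\big).
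$$

*This limit is zero whenever $M>z_\alpha^2$. For $a>2$, whp $\hat\Gamma$ consists of the orders $k\ge k_0$ with $k_{\max}-k<z_\alpha^2$.*

*(c) Let $\tilde k$ be the largest $k$ with $V(k,k-1)>z_{0.05}$, or $1$ if there is none. Then $\tilde k$ is consistent for $k_0$ if and only if $a>3/2$.*

*Proof.* By Lemma 3, neither criterion selects $k<k_0$. Each surplus component gains $aL+o_p(L)$, while AIC charges $3$ and BIC charges $3L/2$. This identifies $\hat k$. Parts (a) and (b) now follow from Theorem 1, since $J\ge1$ always and $J=1$ for $a>2$.

For (c), $V(k_0,k_0-1)\to\infty$ in probability when $k_0>1$, and $2<z_{0.05}^2<3$. Hence $\mathbb P(\tilde k=k_0)$ tends to $\mathbb P(J\le2)^M$ for $a>1$, and to zero for $a\le1$. Finally, $J\le2$ almost surely exactly when $a>3/2$. ∎

Studentization therefore neutralizes the unbounded likelihood precisely when $a>1$. A looser floor increases the likelihood ratio, yet it turns a divergent Vuong statistic into a bounded one. For $a>3/2$, where BIC selects the largest available order, a fixed-threshold comparison of neighbouring orders is consistent with no penalty at all.

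These results do not contradict the coverage theorem of Casa and Ferrari (2025). That theorem assumes compactness and a unique interior pseudo-true parameter at every order, and neither holds here. If (A3) is replaced by the BIC-type correction $\delta_n=\frac32(k-k')\log n$, the same proof multiplies the limit (3) by $1-3/(2a)$.

## 4 Numerical examples

**Limiting probabilities.** Formula (1) gives

$$
c_1\approx0.3679,\qquad c_2\approx\frac{0.3405}{\sqrt{2-a}},\qquad c_3\approx\frac{0.3240}{\sqrt{3-2a}},\qquad c_4\approx\frac{0.3131}{\sqrt{4-3a}} .
$$

With reference order $k_{\max}$, the limiting coverage of the nominal 95% set is $p_1+p_2$ for $M=1$, is $p_1^2+2p_1p_2$ for $M=2$, and is zero for $M\ge3$. Table 1 evaluates these formulas; no simulation is involved. Coverage is neither monotone nor continuous in $a$. For $a>2$ and $M\ge2$, the set consists whp of the three largest candidate orders, whatever the true mixture.

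| $a$ | $p_1$ | $p_2$ | $p_3$ | $p_4$ | Coverage, $M=1$ | Coverage, $M=2$ |
|---|---|---|---|---|---|---|
| 1.3 | 0.162 | 0.179 | 0.225 | 0.435 | 0.340 | 0.084 |
| 1.4 | 0.240 | 0.287 | 0.473 | 0 | 0.527 | 0.195 |
| 1.5 | 0 | 0 | 1 | 0 | 0 | 0 |
| 1.6 | 0.406 | 0.594 | 0 | 0 | 1 | 0.647 |
| 1.8 | 0.326 | 0.674 | 0 | 0 | 1 | 0.545 |
| 2 | 0 | 1 | 0 | 0 | 1 | 0 |
| $>2$ | 1 | 0 | 0 | 0 | 1 | 1 |

*Table 1: Limit law of $V(k+1,k)^2$ for $k\ge k_0$, and limiting coverage of the 95% MSCS with reference order $k_{\max}$.*

**Size of the floor.** Exponents above one correspond to ordinary numerical safeguards. The acidity data analysed by Casa and Ferrari (2025) have $n=155$. On a unit scale, variance floors of $10^{-6}$ and $10^{-10}$ then give $a\approx1.37$ and $a\approx2.28$. These values are only indicative, since the approximations involve $\log n$ and convergence may be slow.

## 5 Discussion and future directions

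For $a>1$, the limit (3) is free of nuisance parameters and can replace the normal calibration. Its square is at most $(m-m')\lfloor a/(a-1)\rfloor$. Suppose an order $k<\hat k$ is rejected only when $V(\hat k,k)>\{b(\hat k-k)\}^{1/2}$, for a fixed $b>\lfloor a/(a-1)\rfloor$. Against any overfitted reference, this rule whp retains $k_0$ and rejects all smaller orders.

We have not determined the rate of divergence for $a\le1$. A quadratic approximation suggests $V(k_0+m,k_0)^2\sim\frac12ma\log n$ for $a<1$, but this remains a conjecture. Theorem 1 also concerns global maximizers and continuous data. An EM run may miss the best groups, and rounding creates ties that would compete with them.

Finally, a multivariate component can collapse onto a line or a hyperplane as well as onto a point. Finding the analogue of (2) would require comparing groups of different affine dimensions, and would show how the appropriate threshold depends on the dimension.
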